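# Optimal Discriminator Augmentation for Limited Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmenting the inputs of a GAN discriminator is meant to prevent overfitting without letting wrong generators go unnoticed. The usual safety criterion, invertibility of the augmentation, assumes unlimited data. We determine what the best possible augmentation guarantees with $n$ training images, up to universal constant factors and an additive $O(1/n)$. The result holds for every data distribution and every family of bounded tests used to judge the generator, and the answer is the resolution of the best kernel. An invertible augmentation attains it with the original GAN loss and an unrestricted discriminator. No augmentation does better, even when combined with consistency regularization or a two-sided gradient penalty. We also show that adapting the augmentation to the generator is as good as tuning it to the unknown data distribution, while every fixed augmentation can require arbitrarily many times more images.

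## 1 Introduction

Generative adversarial networks (GAN) [1] are often trained on datasets small enough for the discriminator to memorize. Karras et al. [2] showed that randomly augmenting both real and generated images is an effective remedy. Building on Bora et al. [3], they call an augmentation *non-leaking* when distinct distributions remain distinct after it. They leave open which augmentations are the most effective, and observe experimentally that adaptive augmentation beats fixed augmentation.

Invertibility cannot settle either question, because it ignores the size of the training set. The identity is invertible, yet it offers no protection against overfitting. With finite data, an augmentation must suppress the difference between the training set and the data distribution *more* than it suppresses the errors of the generator.

Existing guarantees concern particular choices: Gaussian noise [4, 5], exact symmetries of the data [6], or a discriminator of restricted capacity [7, 8]. They do not say how much could be gained from an augmentation that nobody has tried yet.

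In this paper, we solve the optimization over all augmentations. We first extend the notion of a leak to a finite training set. We then identify the smallest achievable leak, construct an augmentation that attains it, and prove a matching lower bound for each individual data distribution. A second characterization covers augmentations that must work for all data distributions at once, which quantifies the value of adaptation.

The resulting gains vary widely. For kernel metrics, augmentation reduces the required number of images from exponential in the image size to independent of it. For tests computed by a single neuron on $d$ pixels, even the best augmentation leaves an error of order $\sqrt{\log d/\log n}$ over a wide range of $n$, and random masking is nearly optimal.

## 2 Leaks with limited data

Let $\Omega$ be a finite set of images; none of our constants depend on its size. Bold letters denote distributions and signed measures on $\Omega$, and $\mathbf a(g)=\sum_X\mathbf a(X)g(X)$ for a scalar or vector function $g$. The data distribution is $\mathbf y$, the empirical distribution of $n$ independent training images is $\hat{\mathbf y}$, and a generator is any distribution $\mathbf x$. The letters $c$ and $C$ stand for positive universal constants.

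We judge generators by an arbitrary family $\mathcal F$ of tests $f:\Omega\to[-1,1]$, through
$$\|\mathbf x-\mathbf y\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mathbf x(f)-\mathbf y(f)|\le\|\mathbf x-\mathbf y\|_1 .$$
After normalization, this covers Wasserstein, kernel, and neural network distances.

### 2.1 Training schemes

A *scheme* consists of a loss and three other parts, all chosen before the training set is drawn:

- an augmentation $\mathcal T$, which is any Markov operator from $\Omega$ to any measurable space;
- a vector space $\mathcal D$ of bounded measurable discriminators on that space;
- for each image $X$, a positive semidefinite quadratic penalty $r_X$ on $\mathcal D$, charged on real and generated images alike.

Write $r_{\mathbf a}=\sum_X\mathbf a(X)r_X$ and
$$v_{\mathbf a}(D)=\int D\,d\mathcal T\mathbf a,\qquad h_{\mathbf a}(D)=\int D^2\,d\mathcal T\mathbf a+r_{\mathbf a}(D).$$
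The loss $L$ is the value of either the least-squares game [9] or the logistic game [1]:
$$\Delta(\mathbf a,\mathbf b)=\sup_{D\in\mathcal D}\big[2v_{\mathbf a-\mathbf b}(D)-h_{\mathbf a+\mathbf b}(D)\big],$$
$$J(\mathbf a,\mathbf b)=\sup_{D\in\mathcal D}\Big[\int\log\big(2\sigma(D)\big)\,d\mathcal T\mathbf a+\int\log\big(2\sigma(-D)\big)\,d\mathcal T\mathbf b-r_{\mathbf a+\mathbf b}(D)\Big],$$
where $\sigma$ is the sigmoid. For $L=J$, we require that $\tanh(D/2)\in\mathcal D$ and $r_X(\tanh(D/2))\le r_X(D)$ for all $D\in\mathcal D$. Balanced consistency regularization [10] and squared gradient penalties both qualify. For $L=\Delta$ there is no such condition, so frozen features and kernel discriminators are included as well.

A scheme is *plain* if it has no penalty and allows all bounded measurable discriminators. In that case, $J$ is twice the Jensen–Shannon divergence between the augmented distributions.

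### 2.2 Measuring leaks

Training has no reason to prefer the truth over a generator with equal or lower loss. We therefore define
$$\operatorname{leak}(\hat{\mathbf y})=\sup\big\{\|\mathbf x-\mathbf y\|_{\mathcal F}\ :\ L(\hat{\mathbf y},\mathbf x)\le L(\hat{\mathbf y},\mathbf y)\big\}.$$
This bounds the error of a loss minimizer over any generator family that contains $\mathbf y$. For a plain scheme with $\hat{\mathbf y}=\mathbf y$, the constraint becomes $\mathcal T\mathbf x=\mathcal T\mathbf y$, the condition studied in [2].

Good conditioning, which is desirable with unlimited data, is harmful here. Suppose that a plain scheme satisfies $\|\mathcal T\mathbf m\|_1\ge\|\mathbf m\|_1/\kappa$ for all $\mathbf m$, and that no image has probability above $1/(2n)$. Then, for every training set,
$$\operatorname{leak}(\hat{\mathbf y})\ge c\,\kappa^{-2}\sup_{\mathbf x}\|\mathbf x-\mathbf y\|_{\mathcal F}\tag{1}$$
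(Appendix A.3). With a bounded condition number, the leak thus stays bounded away from zero until $n$ is comparable to $1/\max_X\mathbf y(X)$.

### 2.3 The optimal augmentation

For a feature map $\phi$ from $\Omega$ to a Euclidean space, let
$$R(\phi,\mathbf y)=\max\big\{\|\mathbf x-\mathbf y\|_{\mathcal F}:\|\mathbf x(\phi)-\mathbf y(\phi)\|\le1\big\},\qquad \rho_n(\mathbf y)=\inf_{\phi:\ \mathbf y(\|\phi\|^2)\le n}R(\phi,\mathbf y).$$
We call $\rho_n(\mathbf y)$ the *kernel resolution*. It is the largest error compatible with a maximum mean discrepancy [11] of $n^{-1/2}$, for the best kernel of trace at most one under $\mathbf y$. Its definition involves no augmentation, discriminator, or training set.

**Theorem 1.** *Let $\mathbf y$, $\mathcal F$, and $n\ge1$ be arbitrary.*

*(a) There is an invertible augmentation whose plain scheme, with either loss, satisfies $\operatorname{leak}(\hat{\mathbf y})\le C(\rho_n(\mathbf y)+1/n)$ with probability at least $0.99$.*

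*(b) For every scheme, there is a distribution $\mathbf z$ with $\|\mathbf z-\mathbf y\|_{\mathcal F}\ge c\rho_n(\mathbf y)-1/n$ such that, with probability at least $0.99$,*
$$L(\hat{\mathbf y},\mathbf z)\le1.01\,L(\hat{\mathbf y},\mathbf y)\qquad\text{and}\qquad\operatorname{leak}(\hat{\mathbf y})\ge0.98\,\|\mathbf z-\mathbf y\|_{\mathcal F}.\tag{2}$$

The scheme in (b) may be designed with full knowledge of $\mathbf y$, $\mathcal F$, and $n$. Even so, a single wrong generator, fixed in advance, comes within 1% of the loss of the truth on nearly every training set. It closes the remaining gap by copying a training image 1% of the time.

The augmentation in (a) starts from a nearly optimal $\phi$, truncated so that $\|\phi\|\le n$. It is skipped with probability $1/(4n^2)$. Otherwise, it draws a standard Gaussian vector $Z$ and outputs $\pm Z$ with probabilities $(1\pm s_X(Z))/2$, where
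$$s_X(Z)=\frac{\|\phi(X)\|}{2n}\operatorname{sign}\langle Z,\phi(X)\rangle.\tag{3}$$
The random sign is adapted from a privacy mechanism of Duchi et al. [12]. Appendix B gives the analysis.

The main work is in (b), which is proved in Appendix C. An arbitrary scheme need not resemble a kernel, since its discriminator can react to individual training images. We split the difference between each pair of images into a part measured in a common Hilbert space and a part specific to that pair. The typical loss of the truth turns out to bound both parts. The first part supplies the kernel, and one extra feature controls the second.

## 3 Adapting the augmentation to the generator

The augmentation of Theorem 1 depends on $\mathbf y$, which is unknown in practice. The generator, however, is known throughout training. We can assign an augmentation $\mathcal T_{\mathbf x}$ to each generator $\mathbf x$ and score it by the corresponding plain loss $L_{\mathbf x}(\hat{\mathbf y},\mathbf x)$. This is broader than the adaptation in [2], which adjusts a single probability.

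**Theorem 2.** *Given $\mathcal F$, $n$, and $\epsilon\ge1/n$, there is a rule $\mathbf x\mapsto\mathcal T_{\mathbf x}$ of invertible augmentations with the following property. For every $\mathbf y$ with $\rho_n(\mathbf y)\le\epsilon$, with probability at least $0.99$, all $\mathbf x$ with $L_{\mathbf x}(\hat{\mathbf y},\mathbf x)\le L_{\mathbf y}(\hat{\mathbf y},\mathbf y)$ satisfy $\|\mathbf x-\mathbf y\|_{\mathcal F}\le C\epsilon$.*

By Theorem 1b, the rule reaches its target accuracy, up to a constant, whenever any scheme tuned to $\mathbf y$ could do so.

A fixed scheme must instead serve all data distributions with one kernel. Let
$$\rho_n^*=\inf_{\phi:\ \max_X\|\phi(X)\|^2\le n}\ \max\big\{\|\mathbf a-\mathbf b\|_{\mathcal F}:\|\mathbf a(\phi)-\mathbf b(\phi)\|\le1\big\},$$
where $\mathbf a$ and $\mathbf b$ range over all distributions.

**Theorem 3.** *Let $\mathcal F$ and $n\ge1$ be arbitrary.*

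*(a) There is one invertible augmentation whose plain scheme satisfies, for every $\mathbf y$, $\operatorname{leak}(\hat{\mathbf y})\le C(\rho_n^*+1/n)$ with probability at least $0.99$.*

*(b) For every scheme, there are $\mathbf y$ and $\mathbf z$ with $\|\mathbf z-\mathbf y\|_{\mathcal F}\ge c\rho_n^*-1/n$ such that (2) holds with probability at least $0.99$.*

## 4 Evaluation

We now evaluate these bounds for three families of tests, and then turn to discriminators of finite size. The calculations are in Appendix D.

### 4.1 Kernel metrics

Let $\mathcal F$ be the unit ball of a kernel whose diagonal is at most 1. The kernel inception distance [13] is, up to normalization, the square of such a metric. Scaling the kernel's own feature map by $\sqrt n$ gives $\rho_n^*\le n^{-1/2}$.

Thus $O(\epsilon^{-2})$ images suffice for leak $\epsilon$, with an unrestricted discriminator and no symmetry in the data. Without augmentation, (1) shows that uniformly random binary images with $d$ pixels retain a constant fraction of the worst possible error for all $n\le2^{d-1}$.

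### 4.2 Single neurons

Let $\mathbf y$ be uniform on $\{\pm1\}^d$, and let $\mathcal F$ consist of all functions $\operatorname{sign}(\langle w,X\rangle-\theta)$. Minimizing $\|\mathbf x-\hat{\mathbf y}\|_{\mathcal F}$ directly has error $O(\sqrt{d/n})$ by the Vapnik–Chervonenkis bound. Augmentation cannot come close to this.

Take $d$ large, $d^6\le n\le2^{\sqrt d}$, and $t=\log n/\log d$. Then **every scheme has leak at least $c/\sqrt t$, and random masking achieves leak at most $C\log t/\sqrt t$**, each with probability at least $0.99$. For a fixed small $\epsilon$, the optimal number of images is therefore $d^{\tilde\Theta(1/\epsilon^2)}$.

### 4.3 Fixed versus adaptive augmentation

Consider images with $k$ pixels and $3m$ intensity levels. Let $\mathcal F$ consist of the functions $\prod_j\operatorname{sign}(X_j-\theta_j)$, with $\operatorname{sign}(0)=1$.

The adaptive rule reaches error $\epsilon$ on every data distribution with $(Ck/\epsilon)^k\epsilon^{-2}$ images, regardless of $m$. In contrast, every fixed scheme has leak at least $c$ on some data distribution whenever $C\le n\le(\ln^2m/12)^k$. **The gain from adaptation is unbounded**, already for $k=1$.

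### 4.4 Finite networks

One might hope that a sufficiently scrambling augmentation makes memorization computationally infeasible while keeping errors detectable. Our argument limits this possibility as well.

Let $f_1,\dots,f_n$ be $\pm1$-valued tests that are orthonormal with mean zero under $\mathbf y$. Fix any augmentation and use no penalty. Suppose that, for each $j$, some network $D_j$ attains least-squares value at least $\delta$ between $\mathbf y$ and $(1+f_j)\mathbf y$. Then, with probability at least $0.99$, **a linear combination of $D_1,\dots,D_n$ attains value at least $c\delta-2/n$ between the training set and the true distribution.** This holds for every architecture.

## 5 Conclusions

We have determined the optimal finite-sample guarantee of discriminator augmentation, both for each data distribution and uniformly over all of them. In both cases, the best augmentation is as strong as the best kernel, and no stronger.

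Our constants are large and unoptimized, and the optimal features may be expensive to compute. The lower bounds concern the value of the game. They do not cover training dynamics, a restricted generator, hinge losses, Lipschitz constraints, penalties applied only to real images, or augmentations that depend on the training set itself. Several of these are present in the system of [2], so our results do not contradict its empirical success.

The closest mathematical precedent is due to Edmonds, Nikolov, and Ullman [14]. They characterize non-interactive locally private estimation, up to logarithmic factors, by a factorization norm closely related to $\rho_n^*$. Our use of a semidefinite dual in Theorem 3 follows theirs. Acharya et al. [15] use related trace bounds for constrained channels. Those works assume a privacy or communication constraint, whereas our channel is arbitrary and the obstruction comes from overfitting. Theorem 1 also holds separately for each distribution and loses no logarithms. The dependence of $\rho_n$ on the distribution parallels moment matching in testable learning [16].

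## Broader impact

This work is theoretical and introduces no new generative capability. It may help practitioners with scarce data, for example in medicine, to judge which properties of a generator a low adversarial loss can certify.

## A Properties of the loss

**Notation.** We write $v_X$ and $h_X$ for $v$ and $h$ at the point mass $\delta_X$. Inequalities between measures, and between quadratic forms, are pointwise.

### A.1 Dual norms

For a linear functional $u$ and a positive semidefinite form $h$ on $\mathcal D$, let
$$\|u\|_h^2=\sup_D\,[2u(D)-h(D)].$$
This is the dual of the seminorm $\sqrt h$, so it is a Hilbert norm on the functionals where it is finite. As in [17], the quadratic loss is a dual norm: $\Delta(\mathbf a,\mathbf b)=\|v_{\mathbf a-\mathbf b}\|^2_{h_{\mathbf a+\mathbf b}}$. Since $\pm2D-D^2\le1$, we always have $\Delta\le2$. We use four rules.

**(N1)** If $h\le th'$, then $\|u\|_{h'}^2\le t\|u\|_h^2$.

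**(N2)** For weights $t_j\ge0$, we have $\|\sum_jt_ju_j\|^2_{\sum_jt_jh_j}\le\sum_jt_j\|u_j\|_{h_j}^2$.

**(N3)** If $\|u\|_{h+h'}<\infty$, then $u=\alpha+\beta$ with $\|\alpha\|_h^2+\|\beta\|_{h'}^2\le\|u\|_{h+h'}^2$.

**(N4)** If $\|u\|_h<\infty$ and $h'$ is random with $\mathbb Eh'\le th$, then $\Pr\big[\|u\|_{h'}^2<\|u\|_h^2/(2\tau)\big]\le t/\tau$ for every $\tau>0$.

The first two follow from the definition. For (N3), the map $D\mapsto(D,D)$ is an isometry from $(\mathcal D,h+h')$ into the direct sum of the Hilbert spaces of $h$ and $h'$. The two components of the Riesz vector of $u$ give $\alpha$ and $\beta$.

For (N4), scale a nearly optimal $D$ so that $u(D)=h(D)\ge\|u\|_h^2/2$. Markov's inequality gives $h'(D)\le\tau h(D)$ except with probability $t/\tau$. In that case, testing with $D/\tau$ gives $\|u\|_{h'}^2\ge h(D)/\tau$.

### A.2 The two losses are equivalent

The inequality $\log(2\sigma(t))\ge t/2-t^2/8$ gives
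$$J\ge\sup_D\big[\tfrac12v_{\mathbf a-\mathbf b}(D)-h_{\mathbf a+\mathbf b}(D)\big]=\Delta/16 .$$
Conversely, put $S=\tanh(D/2)$, so that $2\sigma(\pm D)=1\pm S$. We have $\log(1+s)\le s-s^2/4$ on $(-1,1]$, and $r_X(S)\le r_X(D)$. Hence $J\le\sup_S[v_{\mathbf a-\mathbf b}(S)-h_{\mathbf a+\mathbf b}(S)/4]\le\Delta$. For either loss, then,
$$\Delta/16\le L\le\Delta.\tag{4}$$
In particular, $L(\mathbf a,\mathbf a)=0$. As a supremum of affine functions, $L$ is convex in its second argument.

For a plain scheme, pointwise optimization and Cauchy–Schwarz give
$$\Delta(\mathbf a,\mathbf b)=\int\frac{(d\mathcal T\mathbf a-d\mathcal T\mathbf b)^2}{d\mathcal T\mathbf a+d\mathcal T\mathbf b}\ge\tfrac12\|\mathcal T\mathbf a-\mathcal T\mathbf b\|_1^2.\tag{5}$$

### A.3 Differences at the noise level leak

**Lemma 1.** *Let $A\ge0$, $\lambda=1/(3200(4+A))$, and $\mathbf z=\mathbf y+\lambda(\mathbf x'-\mathbf y)$ for a distribution $\mathbf x'$. Then (2) holds for every training set with $\Delta(\mathbf y,\mathbf x')\le A\,\Delta(\hat{\mathbf y},\mathbf y)$.*

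*Proof.* Let $\mathbf c=(\mathbf y+\mathbf x')/2$. Then
$$\mathbf c-\hat{\mathbf y}=(\mathbf y-\hat{\mathbf y})+\tfrac12(\mathbf x'-\mathbf y),\qquad\hat{\mathbf y}+\mathbf c\ge\tfrac14(\hat{\mathbf y}+\mathbf y)+\tfrac14(\mathbf y+\mathbf x').$$
By (N1) and (N2), $\Delta(\hat{\mathbf y},\mathbf c)\le4\Delta(\hat{\mathbf y},\mathbf y)+\Delta(\mathbf y,\mathbf x')$. By (4), it follows that $L(\hat{\mathbf y},\mathbf c)\le16(4+A)L(\hat{\mathbf y},\mathbf y)$. Since $\mathbf z=(1-2\lambda)\mathbf y+2\lambda\mathbf c$, convexity gives the first inequality in (2).

By convexity again, both $\hat{\mathbf y}$ and $0.01\hat{\mathbf y}+0.99\mathbf z$ have loss at most $L(\hat{\mathbf y},\mathbf y)$. Both are therefore within $\operatorname{leak}(\hat{\mathbf y})$ of $\mathbf y$. The triangle inequality gives $0.99\|\mathbf z-\mathbf y\|_{\mathcal F}\le1.01\operatorname{leak}(\hat{\mathbf y})$. ∎

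In the setting of (1), we have $\|\hat{\mathbf y}-\mathbf y\|_1\ge1$, so $\Delta(\hat{\mathbf y},\mathbf y)\ge1/(2\kappa^2)$ by (5). Lemma 1 then applies to every $\mathbf x'$ with $A=4\kappa^2$, which proves (1).

## B Analysis of the optimal augmentation

### B.1 Bounded features

For any $\phi$, moving $\mathbf x$ toward $\mathbf y$ along a segment shows that
$$\|\mathbf x-\mathbf y\|_{\mathcal F}\le R(\phi,\mathbf y)\max\big(1,\|(\mathbf x-\mathbf y)(\phi)\|\big).\tag{6}$$

Suppose $\mathbf y(\|\phi\|^2)\le n$. Let $B=\{\|\phi\|>n\}$, so that $\mathbf y(B)\le1/n$, and set $\phi'=(\phi1_{B^c},\,n1_B)$. Then $\|\phi'\|\le\min(n,\|\phi\|)$.

If $\|(\mathbf x-\mathbf y)(\phi')\|\le1$, then $s=(\mathbf x-\mathbf y)(B^c)$ satisfies $|s|\le1/n$, and $\mathbf x(B)\le2/n$. The measure $\mathbf m=(\mathbf x-\mathbf y)1_{B^c}-s\mathbf y$ has mass zero and satisfies
$$\mathbf m\ge-2\mathbf y,\qquad\|\mathbf m(\phi)\|\le2,\qquad\|\mathbf x-\mathbf y-\mathbf m\|_1\le4/n .$$
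Applying the definition of $R$ to the distribution $\mathbf y+\mathbf m/2$ gives $R(\phi',\mathbf y)\le2R(\phi,\mathbf y)+4/n$. Thus every $\mathbf y$ has a feature map with
$$\|\phi\|\le n,\qquad\mathbf y(\|\phi\|^2)\le n,\qquad R(\phi,\mathbf y)\le2\rho_n(\mathbf y)+5/n.\tag{7}$$

### B.2 Signal and noise

Consider the augmentation (3) for a map with $\|\phi\|\le n$. Clean images and noise vectors occupy disjoint parts of the output space. The clean part of $\mathcal T\mathbf a$ is $\mathbf a/(4n^2)$, so $\mathcal T$ is invertible.

Since $s_X$ is odd, the noise output has density $1+s_{\mathbf a}$ relative to the standard Gaussian, where $s_{\mathbf a}=\sum_X\mathbf a(X)s_X$. As $|s_X|\le1/2$, formula (5) gives
$$\tfrac14\,\mathbb E\,s_{\mathbf a-\mathbf b}(Z)^2\le\Delta(\mathbf a,\mathbf b)\le\frac1{2n^2}+\mathbb E\,s_{\mathbf a-\mathbf b}(Z)^2 .$$

We have $\mathbb E[Zs_X(Z)]=\sqrt{2/\pi}\,\phi(X)/(2n)$. Bessel's inequality for the coordinates of $Z$ therefore yields $\Delta(\mathbf a,\mathbf b)\ge\|(\mathbf a-\mathbf b)(\phi)\|^2/(8\pi n^2)$. Together with (4),
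$$L(\hat{\mathbf y},\mathbf x)\le100/n^2\quad\Longrightarrow\quad\|(\hat{\mathbf y}-\mathbf x)(\phi)\|\le201.\tag{8}$$

If also $\mathbf y(\|\phi\|^2)\le n$, then for each $Z$ the variance of $s_{\hat{\mathbf y}}(Z)$ is at most $1/(4n^2)$. Hence $\mathbb E\,L(\hat{\mathbf y},\mathbf y)\le1/n^2$, and
$$\Pr\big[L(\hat{\mathbf y},\mathbf y)\le100/n^2\big]\ge0.99.\tag{9}$$

### B.3 Proofs of the upper bounds

*Theorem 1a.* Use the map (7). On the event (9), implication (8) applies to $\mathbf y$ and to every $\mathbf x$ with no greater loss. Thus $\|(\mathbf x-\mathbf y)(\phi)\|\le402$, and (6) finishes the proof. ∎

*Theorem 3a.* Use the same argument with a map that comes within $1/n$ of the infimum defining $\rho_n^*$. It satisfies the first two conditions of (7) for every $\mathbf y$. ∎

*Theorem 2.* If $\rho_n(\mathbf x)\le\epsilon$, build $\mathcal T_{\mathbf x}$ from the map (7) for $\mathbf x$, which has $R(\phi,\mathbf x)\le7\epsilon$. Otherwise, let $\mathcal T_{\mathbf x}$ be the identity.

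In both cases, $L_{\mathbf x}(\hat{\mathbf y},\mathbf x)\le100/n^2$ implies $\|\hat{\mathbf y}-\mathbf x\|_{\mathcal F}\le C\epsilon$. In the first case this follows from (8) and from (6) centered at $\mathbf x$. In the second it follows from (4) and (5). By (9), with probability at least $0.99$ the premise holds for $\mathbf y$, and hence for every generator that scores at least as well. The triangle inequality completes the proof. ∎

## C Limits on all augmentations

Fix an arbitrary scheme. Its *noise level* $\omega(\mathbf y)$ is the smallest $\omega$ with $\Pr[\Delta(\hat{\mathbf y},\mathbf y)\le\omega]\ge0.01$. There are finitely many training sets, so this minimum exists, and
$$\Pr\big[\Delta(\hat{\mathbf y},\mathbf y)\ge\omega(\mathbf y)\big]\ge0.99.\tag{10}$$

### C.1 Anti-concentration

We need a Hilbert space version of the Kolmogorov–Rogozin inequality. The proof uses Esseen's method [18].

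**Lemma 2.** *For vectors $w_1,\dots,w_n$ in a Hilbert space and independent uniform signs $\varepsilon_j$,*
$$\Pr\Big[\big\|\textstyle\sum_j\varepsilon_jw_j\big\|\le2\Big]\le30/\sqrt Q,\qquad\text{where }Q=\sum_j\min(\|w_j\|^2,1).$$

*Proof.* Discard zero vectors. Put $q_j=\min(\|w_j\|^2,1)$, and let $Z$ be standard Gaussian in the span of the $w_j$. Using $|\cos t|\le e^{-\sin^2(t)/2}$ and then Jensen's inequality, the probability is at most
$$e^2\,\mathbb E\,e^{-\|\sum\varepsilon_jw_j\|^2/2}=e^2\,\mathbb E\prod_j\cos\langle Z,w_j\rangle\le e^2\sum_j\frac{q_j}Q\,\mathbb E\exp\Big(-\frac Q{2q_j}\sin^2\langle Z,w_j\rangle\Big).$$
By unimodality, the density of $\langle Z,w_j\rangle$ modulo $\pi$ is at most $(\sqrt{2\pi}\|w_j\|)^{-1}+\pi^{-1}\le q_j^{-1/2}$. Also, $|\sin t|\ge2|t|/\pi$ on $[-\pi/2,\pi/2]$. Each expectation on the right is therefore at most
$$q_j^{-1/2}\int_{\mathbb R}e^{-2Qt^2/(\pi^2q_j)}\,dt=\sqrt{\pi^3/(2Q)}.$$
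Finally, $e^2\sqrt{\pi^3/2}<30$. ∎

### C.2 The noise level controls pairs of images

For a distribution $\mathbf y$ and a level $\omega\ge0$, define
$$\psi_{\mathbf y}(X,X')=\frac1n\|v_X-v_{X'}\|^2_{h_{\mathbf y}+(h_X+h_{X'})/n},\qquad\ell_{\mathbf y}(X,X')=\min\big(\psi_{\mathbf y}(X,X')/\omega,\ n\big),$$
with $0/0=0$ and $t/0=\infty$ for $t>0$. By (N1) and $\Delta\le2$, we have $\psi_{\mathbf y}\le2$.

**Lemma 3.** *There is a universal $C_0\ge2$ such that $(\mathbf y\otimes\mathbf y)(\ell_{\mathbf y})\le C_0$ whenever $\omega\ge\omega(\mathbf y)$.*

*Proof.* We may assume $\omega>0$, since the remaining case follows by letting $\omega\downarrow0$. Draw two independent training sets $(X_j)$ and $(X_j')$, with empirical distributions $\hat{\mathbf y}$ and $\hat{\mathbf y}'$. Put $w_j=v_{X_j}-v_{X_j'}$ and $M=h_{\mathbf y+\hat{\mathbf y}+\hat{\mathbf y}'}$. Each $\|w_j\|_M$ is finite.

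With probability at least $10^{-4}$, both $\Delta(\hat{\mathbf y},\mathbf y)$ and $\Delta(\hat{\mathbf y}',\mathbf y)$ are at most $\omega$. In that case, (N1) and the triangle inequality give $\|\sum_jw_j\|_M\le2n\sqrt\omega$.

Swapping $X_j$ with $X_j'$ negates $w_j$, but changes neither $M$ nor the joint law. Applying Lemma 2 to independent random swaps gives
$$10^{-4}\le\mathbb E\min\big(1,30/\sqrt Q\big),\qquad Q=\sum_j\min\Big(\frac{\|w_j\|_M^2}{n^2\omega},1\Big).\tag{11}$$

Write $\psi_j$ and $\ell_j$ for the values at the $j$th pair, and let $\mu=\mathbb E\ell_j$, which we may assume positive. Conditionally on that pair,
$$\mathbb EM\le3\big(h_{\mathbf y}+(h_{X_j}+h_{X_j'})/n\big).$$
Fix $\tau\ge1$. By (N4), the event $B_j=\{\|w_j\|_M^2<n\psi_j/(2\tau)\}$ has conditional probability at most $3/\tau$. Outside $B_j$, the $j$th term of $Q$ is at least $\ell_j/(2\tau n)$.

Since $0\le\ell_j\le n$, the average $\frac1n\sum_j\ell_j$ has variance at most $\mu$. It is therefore at least $\mu/2$, except with probability $4/\mu$. By Markov's inequality, $\frac1n\sum_j\ell_j1_{B_j}\le\mu/4$, except with probability $12/\tau$. When both bounds hold, $Q\ge\mu/(8\tau)$. Now (11) gives
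$$10^{-4}\le4/\mu+12/\tau+30\sqrt{8\tau/\mu}.$$
Taking $\tau=24\cdot10^4$ bounds $\mu$ by a universal constant. ∎

### C.3 Extracting a kernel

Fix $\mathbf y$ and $\omega$. Call a pair *good* if $\ell_{\mathbf y}(X,X')<n$. This relation is symmetric, and good pairs satisfy $\psi_{\mathbf y}=\omega\ell_{\mathbf y}$. By (N3), each good pair has a splitting $v_X-v_{X'}=\alpha_{XX'}+\beta_{XX'}$ with
$$\|\alpha_{XX'}\|^2_{h_{\mathbf y}}\le n\omega\,\ell_{\mathbf y}(X,X'),\qquad\|\beta_{XX'}\|^2_{h_X+h_{X'}}\le\omega\,\ell_{\mathbf y}(X,X').$$
Choose the splitting for one order of each pair and negate it for the other, using zero on the diagonal. Define
$$\varphi(X)=\omega^{-1/2}\sum_{X':\,(X,X')\text{ good}}\mathbf y(X')\,\alpha_{XX'},\qquad\ell(X)=\sum_{X'}\mathbf y(X')\,\ell_{\mathbf y}(X,X').$$
If $\omega=0$, all $\alpha_{XX'}$ vanish and we take $\varphi=0$. The values of $\varphi$ span a Euclidean space under $\|\cdot\|_{h_{\mathbf y}}$. Antisymmetry, Jensen's inequality, and $\ell\le n$ give, respectively,
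$$\mathbf y(\varphi)=0,\qquad\|\varphi(X)\|^2\le n\ell(X),\qquad\ell(X)^2\le n\ell(X).\tag{12}$$

For any distribution $\mathbf x$, restrict $\mathbf x\otimes\mathbf y$ to good pairs. Let $\mathbf x^+\le\mathbf x$ and $\mathbf x^-\le\mathbf y$ be the two marginals of this restriction, and put $\mathbf m_{\mathbf x}=\mathbf x^+-\mathbf x^-$. The discarded pairs have mass at most $\mathbf x(\ell)/n$, so
$$\|\mathbf x-\mathbf y-\mathbf m_{\mathbf x}\|_1\le2\mathbf x(\ell)/n.\tag{13}$$
Summing the splittings over good pairs with weights $\mathbf x(X)\mathbf y(X')$ and using (N2) gives
$$v_{\mathbf m_{\mathbf x}}=\sqrt\omega\,\mathbf x(\varphi)+\beta_{\mathbf x},\qquad\|\beta_{\mathbf x}\|^2_{h_{\mathbf x^++\mathbf x^-}}\le\omega\,\mathbf x(\ell).\tag{14}$$
Thus, **apart from the mass discarded in (13), what the discriminator can detect is controlled by the means of $\varphi$ and $\ell$.**

### C.4 Proof of Theorem 1b

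Take $\omega=\omega(\mathbf y)$. Lemma 3 gives $\mathbf y(\ell)\le C_0$. By (12), the map $\phi=(\varphi,\ell)/\sqrt{2C_0}$ satisfies $\mathbf y(\|\phi\|^2)\le n$. By the definition of $\rho_n$, there is a distribution $\mathbf x$ with
$$\|\mathbf x-\mathbf y\|_{\mathcal F}\ge\rho_n(\mathbf y),\qquad\|\mathbf x(\varphi)\|^2\le2C_0,\qquad\mathbf x(\ell)\le C_0+\sqrt{2C_0}\le2C_0 .$$

The measure $\mathbf x'=\mathbf y+\mathbf m_{\mathbf x}$ is a distribution, and
$$\mathbf y+\mathbf x'\ge\mathbf y+\mathbf x^+\ge\tfrac12(\mathbf y+\mathbf x^++\mathbf x^-).$$
By (14), (N1), and (N2),
$$\Delta(\mathbf y,\mathbf x')\le2\omega\big(\|\mathbf x(\varphi)\|^2+\mathbf x(\ell)\big)\le8C_0\,\omega .$$
By (13), $\|\mathbf x'-\mathbf y\|_{\mathcal F}\ge\rho_n(\mathbf y)-4C_0/n$.

Apply Lemma 1 with $A=8C_0$ on the event (10). The resulting $\mathbf z$ does not depend on the training set, and $\|\mathbf z-\mathbf y\|_{\mathcal F}\ge\lambda\rho_n(\mathbf y)-1/n$. ∎

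### C.5 Proof of Theorem 3b

**A hard family of pairs.** Let $\mathcal K$ be the compact convex set of positive semidefinite matrices indexed by $\Omega$ with diagonal entries at most $n$. For each $K\in\mathcal K$, some pair with $\|\mathbf a-\mathbf b\|_{\mathcal F}\ge\rho_n^*$ has $(\mathbf a-\mathbf b)^\top K(\mathbf a-\mathbf b)\le1$. The pairs with $\|\mathbf a-\mathbf b\|_{\mathcal F}\ge\rho_n^*$ form a compact set. By the minimax and Carathéodory theorems, there is a finitely supported random pair in this set such that
$$\Sigma=\mathbb E(\mathbf a-\mathbf b)(\mathbf a-\mathbf b)^\top\quad\text{satisfies}\quad\max_{K\in\mathcal K}\langle K,\Sigma\rangle\le1 .$$
By semidefinite duality, this maximum equals $\min\{n\sum_Xd_X:\operatorname{diag}(d)\succeq\Sigma\}$. Hence $\Sigma\preceq\operatorname{diag}(\mathbf w)/n$ for some distribution $\mathbf w$. For every feature map, therefore,
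$$\mathbb E\|(\mathbf a-\mathbf b)(\phi)\|^2\le\mathbf w(\|\phi\|^2)/n.\tag{15}$$

**A common reference.** Put $\mathbf u=(\mathbf w+\mathbb E\mathbf a+\mathbb E\mathbf b)/3$, and consider the random data distribution $\mathbf y=(\mathbf u+\mathbf b)/2$. Let $\omega$ be a median of $\omega(\mathbf y)$. When $\omega(\mathbf y)\le\omega$, Lemma 3 and $\mathbf u\le2\mathbf y$ give $(\mathbf u\otimes\mathbf u)(\ell_{\mathbf y})\le4C_0$.

We also have $\mathbb E\mathbf y\le2\mathbf u$. For each fixed pair of images, (N4) with $\tau=8$ shows that $\ell_{\mathbf y}\ge\ell_{\mathbf u}/16$ with probability at least $3/4$. This event and $\{\omega(\mathbf y)\le\omega\}$ occur together with probability at least $1/4$, so
$$\mathbb E\big[\ell_{\mathbf y}1_{\{\omega(\mathbf y)\le\omega\}}\big]\ge\ell_{\mathbf u}/64 .$$
Averaging over pairs gives $(\mathbf u\otimes\mathbf u)(\ell_{\mathbf u})\le C_1:=256C_0$.

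**The leak.** Perform the construction of Appendix C.3 with reference $\mathbf u$ and level $\omega$. By (12) and (15), the variable
$$W=\|(\mathbf a-\mathbf b)(\varphi)\|^2+\mathbf a(\ell)+\mathbf b(\ell)$$
has mean at most $3\mathbf u(\ell)\le3C_1$. So $W\le9C_1$ with probability at least $2/3$, while $\omega(\mathbf y)\ge\omega$ with probability at least $1/2$. Fix an outcome where both hold.

Let $\mathbf x'=\mathbf y+(\mathbf m_{\mathbf a}-\mathbf m_{\mathbf b})/4$. Since $\mathbf a^-+\mathbf b^+\le\mathbf u+\mathbf b=2\mathbf y$, this is a distribution, and
$$\mathbf y+\mathbf x'\ge\tfrac32\mathbf y+\tfrac14(\mathbf a^++\mathbf b^-)\ge\tfrac14(\mathbf u+\mathbf a^++\mathbf a^-+\mathbf b^++\mathbf b^-).$$
By (14), (N1), and (N2), $\Delta(\mathbf y,\mathbf x')\le\omega W/4\le3C_1\,\omega(\mathbf y)$. By (13), $\|\mathbf x'-\mathbf y\|_{\mathcal F}\ge(\rho_n^*-18C_1/n)/4$. Lemma 1 with $A=3C_1$, on the event (10), completes the proof. ∎

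## D Evaluation details

### D.1 Single neurons

**Lower bound.** Let $k$ be the smallest odd integer with $k\ge2t$. Then $k\le3t\le\sqrt d$, and $\binom dk\ge(d/k)^k\ge n$. For $|S|=k$, put $\chi_S(X)=\prod_{i\in S}X_i$ and $\mathbf x_S=(1+\chi_S)\mathbf y$.

If $\mathbf y(\|\phi\|^2)\le n$, Bessel's inequality gives $\sum_S\|(\mathbf x_S-\mathbf y)(\phi)\|^2\le n$. Some term is therefore at most 1. The majority of the pixels in $S$ separates $\mathbf x_S$ from $\mathbf y$ by the magnitude of its top Fourier coefficient,
$$2^{1-k}\binom{k-1}{(k-1)/2}\ge\frac1{\sqrt{2k}}.$$
Thus $\rho_n(\mathbf y)\ge1/\sqrt{6t}$. Theorem 1b applies, and its $1/n$ term is negligible for large $d$.

**Upper bound.** Now let $k=\lfloor t/6\rfloor$. Keep a uniformly random set of $k$ pixels and set the others to zero. Then $\Delta$ is the average of the unaugmented losses of the $k$-pixel marginals, and $\mathbb E\Delta(\hat{\mathbf y},\mathbf y)\le2^k/n$. With probability at least $0.99$, we have $L(\hat{\mathbf y},\mathbf y)\le100\cdot2^k/n$.

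Let $\mathbf x$ have no greater loss. By (4) and (5), every $k$-pixel marginal of $\mathbf x$, and of $\mathbf y$, is within $\sqrt{3200\cdot2^kd^k/n}\le57d^{-2k}$ of that of $\hat{\mathbf y}$ in $\ell_1$. Hence
$$\eta:=\sum_{1\le|S|\le k}|\mathbf x(\chi_S)|\le114\,d^{-k}.$$
Following [19], add $\big(|\mathbf x(\chi_S)|-\mathbf x(\chi_S)\chi_S\big)\mathbf y$ to $\mathbf x$ for each such $S$, and divide by $1+\eta$. The result has uniform $k$-pixel marginals and is within $2\eta$ of $\mathbf x$ in $\ell_1$.

By [20, Theorem 1.2], any distribution with uniform $k$-pixel marginals matches $\mathbf y$ to within $\epsilon$ on every halfspace, provided that $k\ge C\epsilon^{-2}\log^2(1/\epsilon)$. It follows that $\|\mathbf x-\mathbf y\|_{\mathcal F}\le C\log t/\sqrt t$.

### D.2 Fixed versus adaptive augmentation

**Adaptive.** Fix $\mathbf y$ and an integer $b\ge1$. For each pixel, make each of its $j/b$-quantiles a block of its own, and let the intervals that remain be the other blocks. There are at most $2b+1$ blocks, and every block with more than one level has probability at most $1/b$.

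Products of blocks partition $\Omega$ into at most $(2b+1)^k$ cells. Let $\phi(X)$ be $\sqrt n$ times the indicator vector of the cell of $X$. If $\|(\mathbf x-\mathbf y)(\phi)\|\le1$, the cell probabilities differ by at most $\sqrt{(2b+1)^k/n}$ in $\ell_1$. Each test is constant on all cells except for some of total $\mathbf y$-probability at most $k/b$. Therefore
$$\rho_n(\mathbf y)\le\sqrt{(2b+1)^k/n}+2k/b .$$
Taking $b$ of order $k/\epsilon$ and applying Theorem 2 gives the claim.

**Fixed.** We use the discrete Hilbert transform; the corresponding logarithmic bound for one-dimensional thresholds is known [21, 14]. Let $H=\sum_{j\le m}1/j\ge\ln m$. For $s\in\{m+1,\dots,2m\}$, put $\mathbf g_s(i)=1/(2H(i-s))$ when $1\le|i-s|\le m$, and zero otherwise.

The product $\mathbf g_\theta=\mathbf g_{\theta_1}\otimes\dots\otimes\mathbf g_{\theta_k}$ has mass zero and $\ell_1$ norm one, so it is a difference of two distributions. The test with thresholds $\theta$ shows that $\|\mathbf g_\theta\|_{\mathcal F}=1$.

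The matrix $(\mathbf g_s(i))$ is a submatrix of a convolution operator on $\mathbb Z$. By the classical bound $|\sum_{j\le m}\sin(jt)/j|\le2$, its norm is at most $2/H$. If $\|\phi\|^2\le n$, then
$$m^{-k}\sum_\theta\|\mathbf g_\theta(\phi)\|^2\le m^{-k}(2/H)^{2k}(3m)^kn=(12/H^2)^kn .$$
Hence $\rho_n^*\ge1$ for $n\le(H^2/12)^k$, and Theorem 3b applies.

### D.3 Finite networks

Use the least-squares scheme with $\mathcal D=\operatorname{span}(D_1,\dots,D_n)$, and perform the construction of Appendix C.3 with $\omega=\omega(\mathbf y)$. Bessel's inequality, (12), and Lemma 3 give $\sum_j\|\mathbf y(f_j\varphi)\|^2\le nC_0$. Thus some $\mathbf x=(1+f_j)\mathbf y$ has $\|\mathbf x(\varphi)\|^2\le C_0$. Since $\mathbf x\le2\mathbf y$, it also has $\mathbf x(\ell)\le2C_0$.

Add the discarded pairs back to (14). They have mass at most $2C_0/n$, and each satisfies $\|v_X-v_{X'}\|^2_{h_X+h_{X'}}\le2$. By (N2) and $h_{\mathbf y}+h_{\mathbf x+\mathbf y}\le2h_{\mathbf x+\mathbf y}$,
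$$\delta\le\Delta(\mathbf y,\mathbf x)\le6C_0\,\omega+8C_0/n .$$
By (10), $\Delta(\hat{\mathbf y},\mathbf y)\ge\delta/(6C_0)-2/n$ with probability at least $0.99$. This value is attained, because the objective is a concave quadratic on a finite-dimensional space and is bounded above. ∎
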